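\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}

\title{On the Order of Rational Approximations for Markov-Modulated Multiplicative Lindley-type Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a finite-dimensional description of the stationary law of the Markov-modulated recursion $W_{t+1}=[V_tW_t+S_t-A_{t+1}]^+$ has to be. The inputs have rational Laplace--Stieltjes transforms and no atoms at zero. The multipliers are i.i.d., at most one, and not identically one. Let $n(\eps)$ be the least order of a law with rational transform within Kolmogorov distance $\eps$ of the joint law of workload and background state, and let $L=\log(1/\eps)$. For Dimitriou's Model I, where the multiplier takes a single value $a$ in $(0,1)$, we prove that either the stationary transform is rational or $n(\eps)\asymp\sqrt L$. For exponential inputs and a nonsingular $N\times N$ transition matrix it is never rational, and $n(\eps)=m\sqrt{L/\log(1/a)}+O(1)$ for an integer $1\le m\le N$. For a general multiplier we prove $n(\eps)=O(L^2)$. This improves to $O(L^{\min(r,3)/2})$ if its values in $(0,1)$ are finitely many and generate a group of rank $r$. With one background state and exponential inputs, these orders are attained by a uniform multiplier, and by two or three values that satisfy a Diophantine condition. Four or more such values attain the exponent $3/2$ for almost every value of their total probability.
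\end{abstract}

\section{Introduction}
This paper concerns the stationary law of the Lindley-type recursion
\begin{equation}
W_{t+1}=[V_tW_t+S_t-A_{t+1}]^+,\label{rec}
\end{equation}
where $[x]^+=\max\{x,0\}$. The service times $S_t$ and interarrival times $A_{t+1}$ are modulated by a Markov chain $\{Z_t\}$ with $N$ states. Throughout, they have rational Laplace--Stieltjes transforms (LSTs) and no atoms at zero. The multipliers $V_t$ are i.i.d., with $V_t\le1$ and $P(V_t=1)<1$.

Dimitriou \cite{D25} analyses two Markov-modulated multiplicative recursions. In his Model II the multiplier is $\pm1$, and rational inputs give a rational stationary transform. His Model I is \eqref{rec} with a multiplier that is $1$, a constant $a\in(0,1)$, or negative. There the transform is an infinite series of matrix products, which needs of the order of $\log(1/\eps)$ terms for accuracy $\eps$. We ask how far this representation can be improved.

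We measure the size of a description by the \emph{order} of a law with rational LST, which is the degree of its denominator. A phase-type or matrix-exponential representation of dimension $n$ has order at most $n$. Let $n(\eps)$ be the least order of a probability law within Kolmogorov distance $\eps$ of the stationary law of $(W,Z)$, and put
\[
L=\log(1/\eps).
\]
A lower bound on $n(\eps)$ applies to every method whose output is such a law, however its poles and coefficients are chosen.

\subsection{Related work}
The scalar recursion with $V\equiv a$ was solved by iteration in \cite{BMR}. In \cite{BLMP}, Boxma, L\"opker, Mandjes and Palmowski obtained a rational LST for negative multipliers, a series when the multiplier is $a$ or negative, and an integral formula when it is uniform on $[0,1]$ and arrivals are Poisson. Huang \cite{Huang} allowed general multipliers in $(-\infty,1]$, and functional equations with several contractions were treated in \cite{ABR}. Markov modulation was added in \cite{D24} for $V\equiv a$, and in \cite{D25} for Model I. The last paper names the modulated uniform case as a challenge. These works give exact representations. We know of no earlier lower bound on the order needed to approximate the laws that they describe.

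Rapidly convergent exponential series with geometrically spaced rates are classical for the pantograph equation \cite{Iserles} and in models of congestion control \cite{DGR}. Our upper bound for Model I is a matrix version of such an expansion. The best-known lower bound on phase-type order \cite{AS} uses the Markovian structure, and fails for matrix-exponential laws; see, e.g., \cite{BP}. We use instead the fact that a rational function defines a Hankel form of finite rank, which is the elementary half of the theory of Adamjan, Arov and Kre\u{\i}n \cite{AAK}. Blaschke products with geometrically spaced zeros go back to Newman \cite{Newman}. The rate $L^2$ that we find in the uniform case is the root-exponential rate familiar from \cite{Newman,Widom}.

\subsection{Contribution}
We obtain three groups of results.

First, we determine the order of growth of $n(\eps)$ in Model I. Either the stationary transform is rational, or $n(\eps)\asymp\sqrt L$ (Theorem \ref{main}). For exponential inputs and a nonsingular transition matrix the rational case does not occur, and
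\[
n(\eps)=m\sqrt{L/\log(1/a)}+O(1),
\]
where $m\in\{1,\ldots,N\}$ counts the poles of the transform in one annulus (Corollary \ref{expo}). In this case the series of \cite{D25} can be replaced by a sum of about $\sqrt L$ exponential terms, and no law with rational LST saves more than a bounded number of them.

Second, we bound $n(\eps)$ for every law of the multiplier (Theorem \ref{upper}). It is always $O(L^2)$, and it is $O(L^{3/2})$ if the positive values of $V$ stay away from zero. If $V$ takes finitely many values in $(0,1)$, generating a multiplicative group of rank $r$, it is $O(L^{\min(r,3)/2})$.

Third, we show that these exponents cannot be lowered, already for $N=1$ and exponential inputs (Theorem \ref{lower}). In that setting we obtain, for example, the following values.
\begin{center}
\begin{tabular}{l|l}
Values of $V$ in $(0,1)$ & $n(\eps)$\\ \hline
none & $O(1)$\\
$1/2$ & $\sqrt{L/\log 2}+O(1)$\\
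$1/2,\ 1/4$ & $O(\sqrt L)$\\
$1/2,\ 1/3$ & $c_*L+O(\sqrt L)$, with $c_*\approx0.616$\\
$1/2,\ 1/3,\ 1/5$ & $\asymp L^{3/2}$\\
any finite set & $O(L^{3/2})$\\
uniformly distributed & $\asymp L^2$
\end{tabular}
\end{center}
The entries do not depend on the probabilities of the listed values, or on the negative part of $V$. The arithmetic of the contractions decides the growth, and the exponent stops increasing at rank three. The uniform multiplier has the largest order of growth that is possible.

\subsection{Structure of the paper}
Section \ref{prelim} describes the model and collects the tools. Section \ref{one} treats Model I, and Section \ref{general} treats general multipliers. Section \ref{concl} lists some questions that remain. The longer proofs are in the appendices.

\section{Model description and preliminaries}\label{prelim}
The following assumptions hold throughout.
\begin{enumerate}
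\item $\{Z_t\}$ is an irreducible, aperiodic Markov chain on $E=\{1,\ldots,N\}$, with transition matrix $P=(p_{ij})$ and stationary column vector $\pi$. Given the chain, all the $S_t$ and $A_{t+1}$ are independent, with LSTs $\beta_{Z_t}$ and $\alpha_{Z_{t+1}}$.
\item The functions $\beta_i,\alpha_j$ are rational and vanish at infinity. In particular, the inputs have densities with unbounded support.
\item The $V_t$ are i.i.d.\ and independent of everything else, with $V\le1$ and $p_1:=P(V=1)<1$. We write $\nu$ for the restriction of the law of $V$ to $(0,1)$, $p_2$ for its mass, and $p_3=P(V\le0)$.
\end{enumerate}
There is a unique stationary law. If $p_3>0$, the event $\{V_t\le0,\ S_t\le A_{t+1}\}$ gives Doeblin's condition. If $p_3=0$, the recursion contracts on average. Moreover $E(W)<\infty$, since $E(V^+)<1$.

Let $\Phi(s)$ be the column vector with components $\Phi_j(s)=E(e^{-sW}1_{\{Z=j\}})$. We use the $\ell^1$ norm on vectors and the induced norm on matrices. A probability law on $[0,\infty)\times E$ has \emph{order} $n$ if its transform vector is rational with least common denominator of degree $n$. The Kolmogorov distance between the laws of $(W,Z)$ and $(W',Z')$ is
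\[
\sup_{x\ge0}\sum_{j\in E}|P(W\le x,Z=j)-P(W'\le x,Z'=j)|.
\]
This defines $n(\eps)$. We write $n_W(\eps)\le n(\eps)$ for the corresponding quantity for $W$ alone. Our upper bounds are proved in total variation, so all results hold for that distance too. Asymptotic statements refer to $\eps\to0$. The positive constants $c,C$ depend on the model and may change from line to line. The order of a pole of a vector function is the largest order among its components.

Define the matrices
\[
F(s)=\big(p_{ij}\beta_i(s)\alpha_j(-s)\big)_{j,i\in E},\qquad R(s)=(I-p_1F(s))^{-1}F(s),
\]
where $j$ is the row index. Both are $O(|s|^{-2})$ at infinity. Part (i) of the next lemma is the Wiener--Hopf argument of \cite{BLMP,D25}, which we repeat to cover general $\nu$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] There is a rational vector $v$, bounded at infinity, such that for $\re s=0$,
\begin{equation}
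\Phi(s)=F(s)\Big[p_1\Phi(s)+\int\Phi(ys)\,\nu(dy)\Big]+v(s).\label{fe}
\end{equation}
In $\re s<0$ we have $v=F\Phi^-+Y$, where $\Phi^-$ and $Y$ are analytic.
\item[(ii)] For some $\theta>0$, $\Phi$ has a bounded analytic continuation to a neighbourhood of
\[
\Sigma=\{s:\re s\ge-\theta(1+|\im s|)\}.
\]
\item[(iii)] The stationary law consists of an atom at $W=0$ and a density vector $f\not\equiv0$. With $\Gamma=\partial\Sigma$ oriented upwards,
\begin{equation}
f(x)=\frac1{2\pi i}\int_\Gamma e^{sx}\Phi(s)\,ds,\qquad x>0.\label{inv}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\Phi^-(s)=E(\Phi(Vs)1_{\{V\le0\}})$ and, in stationarity,
\[
Y_j(s)=E\big((1-e^{-s\min\{V_tW_t+S_t-A_{t+1},0\}})1_{\{Z_{t+1}=j\}}\big).
\]
Both are bounded and continuous in $\re s\le0$, and analytic inside. The identity $e^{-sx^+}=e^{-sx}+1-e^{-s\min\{x,0\}}$ gives \eqref{fe} with $v=F\Phi^-+Y$. Equation \eqref{fe} then continues $v$ to the right half-plane. The resulting function is bounded at infinity and meromorphic, with poles only at poles of $F$. Hence it is rational.

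(ii) The function $\psi=\Phi-\pi$ satisfies
\[
\psi(s)=F(s)E(\psi(Vs)1_{\{V>0\}})+v_1(s),
\]
where $v_1=v+(1-p_3)F\pi-\pi$ vanishes at $0$. Consider this equation on the star-shaped domain $|\re s|<2\theta(1+|\im s|)$, with the norm $\sup\|\psi(s)\|/\min\{|s|,1\}$. Its linear part has norm at most
\[
\max\Big\{E(V^+)\sup_{|s|\le1}\|F(s)\|,\ \sup_{|s|\ge1}\|F(s)\|\Big\},
\]
with suprema taken within the domain. On the imaginary axis $\|F\|\le1$, with strict inequality except at $0$, and $F(\infty)=0$. So the linear part is a contraction for small $\theta$, and there is a bounded analytic solution. The same estimate gives uniqueness on the axis, where $\Phi-\pi$ has finite norm because $E(W)<\infty$. The solution therefore continues $\Phi-\pi$.

(iii) By \eqref{fe}, $\Phi(s)-v(\infty)=O(1/|s|)$ in $\Sigma$. Also $\int_\Gamma e^{sx}ds=0$ for $x>0$. Fubini's theorem and Cauchy's formula show that the right side of \eqref{inv} has Laplace transform $\Phi-v(\infty)$. Finally, $f\not\equiv0$ because $P(S_t>A_{t+1})>0$.
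\end{proof}

Equation \eqref{fe} persists under continuation. With $U=(I-p_1F)^{-1}v$, it reads
\begin{equation}
\Phi=T\Phi+U,\qquad (T\psi)(s):=R(s)\int\psi(ys)\,\nu(dy).\label{fix}
\end{equation}
The next two lemmas are the source of our upper bounds.

\begin{lemma}\label{positive}
Let $g$ be a real vector of exponential polynomials whose Laplace transform has a common denominator of degree $n$. If $\|f(x)-g(x)\|\le\delta e^{-\theta x/2}$ for $x>0$, then some probability law of order at most $n+1$ is within total variation distance $C\delta$ of the stationary law.
\end{lemma}
\begin{proof}
Add $\delta e^{-\theta x/2}$ to each component of $g$. The result dominates $f$, and exceeds it in mass by at most $C\delta$. Restore the atom at zero and normalise.
\end{proof}

If $\nu$ has finite support, its \emph{rank} is the rank of the multiplicative group generated by its atoms.

\begin{lemma}\label{expansion}
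Let $\nu\ne0$ have finite support, rank $r$ and smallest atom $a=e^{-\ell}$, and let $F(s)=O(|s|^{-d})$ with $d\ge2$. Then $\Phi$ is meromorphic in $\mathbb C$. Its poles have bounded order and are of the form $\tau/g$, where $\tau$ is a pole of $R$ or $U$ and $g$ is a possibly empty product of atoms. For each $k\ge1$ there is a radius $\sigma_k\asymp a^{-k}$ such that
\begin{equation}
\Big\|f(x)-\sum_{|z|<\sigma_k}\Res_{s=z}e^{sx}\Phi(s)\Big\|\le e^{-d\ell k^2/2+Ck}\,e^{-\theta x},\qquad x>0.\label{res}
\end{equation}
The sum is real and has $O(k^r)$ terms.
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{appA}.
\end{proof}

Let $\Psi_k$ be $v(\infty)$ plus the principal parts of $\Phi$ at its poles in $|z|<\sigma_k$. By \eqref{res},
\begin{equation}
\|\Phi(s)-\Psi_k(s)\|\le e^{-d\ell k^2/2+Ck},\qquad \re s=1.\label{psi}
\end{equation}
In the setting of Lemma \ref{expansion}, it follows that $\Phi$ has at least one pole. It also follows that a linear combination of its components with finitely many poles is rational.

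We turn to the tool for lower bounds. Let $\mathcal H$ be the space of rational functions bounded in $\re s\le1$, with the supremum norm on that half-plane. For $u,w\in\mathcal H$ and $\re z<0$, put
\[
\langle u,w\rangle=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{\Phi(s)u(s)w(s)}{(2-s)^3}\,ds,\qquad b_z(s)=\frac{s-z}{2-\bar z-s}.
\]
The Blaschke factor $b_z$ belongs to $\mathcal H$ and has norm one.

\begin{lemma}\label{test}
In (i) and (ii), let $u_1,\ldots,u_n\in\mathcal H$ have norm at most one.
\begin{enumerate}
\item[(i)] If $n(\eps)<n$, there is $u=\sum\xi_iu_i$ with $\max|\xi_i|=1$ such that $\|\langle u,w\rangle\|\le\frac12n\eps\|w\|$ for all $w\in\mathcal H$.
\item[(ii)] If $N=1$ and $n(\eps)\le n/2$, then $|\det(\langle u_i,u_j\rangle)_{i,j}|\le n^n\eps^{n/2}$.
\item[(iii)] Let $\Psi$ be a rational vector with $\|\Phi-\Psi\|\le\eps$ on $\re s=1$, whose poles $z$ lie in $\re s<0$ and have orders $m_z$. Put
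\[
B_z=\prod_{z'\ne z}b_{z'}^{m_{z'}},\qquad h_{z,q}=\Res_{s=z}\frac{\Psi(s)B_z(s)^2b_z(s)^q}{(2-s)^3},\qquad h_z=\|h_{z,m_z-1}\|.
\]
Let $\mathcal Z$ be a set of poles, $n=\sum_{z\in\mathcal Z}m_z$ and $H\ge1$. Suppose that for all $z\in\mathcal Z$ and $q\ge0$,
\begin{equation}
\|h_{z,q}\|\le Hh_z,\qquad h_z>n\eps(1+H)^{m_z-1}.\label{crit}
\end{equation}
Then $n(\eps)\ge n$.
\end{enumerate}
The lemma remains true with $\Phi$ replaced by one component, or with $\Phi$ and $n(\eps)$ replaced by $\sum_j\Phi_j$ and $n_W(\eps)$.
\end{lemma}
\begin{proof}
Let $\widehat\Phi$ be the transform of an approximating law of order $n(\eps)$. Integration by parts gives $\|\Phi(s)-\widehat\Phi(s)\|\le\eps|s|$ on $\re s=1$. We use only this bound and the order, which explains the last sentence of the lemma. Since $|2-s|=|s|$ on the line, replacing $\Phi$ by $\widehat\Phi$ changes $\langle u,w\rangle$ by at most $\frac12\eps\|u\|\|w\|$.

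If $u$ vanishes at the poles of $\widehat\Phi$, with multiplicity, then the integral for $\widehat\Phi$ is zero by Cauchy's theorem. This imposes $n(\eps)$ linear conditions on $u$, which proves (i).

In (ii), the entries have modulus at most one, and lie within $\eps$ of those of a matrix of rank at most $n/2$. So all singular values are at most $n$, and at least $n/2$ of them are at most $n\eps$.

For (iii), suppose that $n(\eps)<n$. Apply (i) to the functions $B_zb_z^i$, with $z\in\mathcal Z$ and $0\le i<m_z$, and take $w=B_zb_z^j$. Replacing $\Phi$ by $\Psi$ costs at most another $\frac12n\eps$. The residue theorem then gives
\[
\Big\|\sum_i\xi_{z,i}\,h_{z,i+j}\Big\|\le n\eps,
\]
because $B_zB_{z'}$ cancels every pole of $\Psi$ when $z\ne z'$. Now $h_{z,q}=0$ for $q\ge m_z$. The choice $j=m_z-1-i$ therefore gives $|\xi_{z,i}|\le n\eps/h_z+H\sum_{i'<i}|\xi_{z,i'}|$. By induction, $|\xi_{z,i}|\le n\eps(1+H)^i/h_z<1$ for all $z$ and $i$, a contradiction.
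\end{proof}

If $c(z)$ is the leading Laurent coefficient of $\Psi$ at $z$, then
\begin{equation}
h_z=\|c(z)\|\,|B_z(z)|^2\,(2-2\re z)^{1-m_z}\,|2-z|^{-3}.\label{hz}
\end{equation}
For simple poles, \eqref{crit} reduces to $h_z>n\eps$.

\section{Model I: A single contraction}\label{one}
In this section $\nu=p_2\delta_a$, with $p_2>0$ and $a=e^{-\ell}$. This is Model I of \cite{D25}. Since we allow $p_1=0$ and $p_3=0$, the case $V\equiv a$ is included.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] Either $\Phi$ is rational, or $n(\eps)\asymp\sqrt L$. Likewise, either $W$ has a rational LST, or $n_W(\eps)\asymp\sqrt L$.
\item[(b)] Suppose that, for some $d$, $s^dF(s)$ tends to a nonsingular matrix as $s\to\infty$; this always holds if $N=1$. Then the number $m$ of poles of $\Phi$ in $\rho\le|s|<\rho/a$, counted with order, is the same for all large $\rho$, and
\begin{equation}
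n(\eps)=m\sqrt{\frac{2L}{d\log(1/a)}}+O(1).\label{sharp}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{appB}.
\end{proof}

\begin{remark}
For $p_3>0$, the series of \cite[Theorem 1]{D25} is $\sum_{k\ge0}T^kU$. Its remainder after $k$ terms equals $(p_2/(1-p_1))^k\pi$ at $s=0$. So it needs at least $L/\log((1-p_1)/p_2)$ terms for accuracy $\eps$. The upper bound in \eqref{sharp} comes from ordering the solution by its poles, as in \eqref{res}. Under the hypothesis of (b), the resulting order is optimal up to an additive constant.
\end{remark}

\subsection{A special case}
For exponential inputs we can exclude the rational alternative.

\begin{corollary}\label{expo}
Let $\beta_i(s)=\mu_i/(\mu_i+s)$, $\alpha_j(s)=\lambda_j/(\lambda_j+s)$ and $\det P\ne0$. Then $\Phi$ is not rational, and
\[
n(\eps)=m\sqrt{L/\log(1/a)}+O(1),\qquad 1\le m\le N.
\]
We have $m=N$ if, for instance, $p_1=0$, the $\mu_i$ are distinct, and $a\max_i\mu_i<\min_i\mu_i$.
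\end{corollary}
\begin{proof}
Theorem \ref{main}(b) applies with $d=2$. The matrices $F^{-1}$ and $K=F^{-1}-p_1I$ are polynomial. By Lemma \ref{basic}(i), $K(s)\Phi(s)-p_2\Phi(as)$ is analytic in $\re s<0$. Hence the order $m_z\ge0$ of the pole of $\Phi$ at $z$ satisfies
\[
m_{az}\le m_z\le m_{az}+\operatorname{ord}_z\det K,\qquad\re z<0.
\]
Since $\Phi$ has a pole, the first inequality gives infinitely many, and $m\ge1$.

By the second inequality, $m$ is at most the number of zeros of $\det K$ in $\re s<0$. For $0\le y\le p_1$, the polynomial $\det(F^{-1}-yI)$ has no zeros on the imaginary axis or outside a fixed disc, because $\|yF\|<1$ there. So this number is the same as for $y=0$, namely $N$.

Under the last hypotheses, $\Phi$ is analytic in $|s|<\min\mu_i$. Thus $\Phi_i(-a\mu_i)$ is a finite exponential moment, and is positive. By \eqref{fe}, the residue of $\Phi_j$ at $-\mu_i$ is
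\[
\mu_ip_{ij}\alpha_j(\mu_i)\big[p_2\Phi_i(-a\mu_i)+\Phi_i^-(-\mu_i)\big],
\]
which is positive for some $j$. The progressions $\{-\mu_ia^{-k}\}_{k\ge0}$ are disjoint, so $m=N$.
\end{proof}

As an illustration, take $N=1$, $\lambda_1=\mu_1=1$ and $P(V=\frac12)=P(V=-1)=\frac12$. Comparing residues in \eqref{fix} gives
\[
P(W>x)=\sum_{k\ge0}c_ke^{-2^kx},\qquad c_k=-\frac{c_{k-1}}{2(4^k-1)}.
\]
The series alternates, so $0<c_0\le6/5$, and its first six terms have uniform error at most $|c_6|<10^{-14}$. The series $\sum T^kU$ needs 47 terms to reach that accuracy at $s=0$.

\section{General multipliers: Several contractions and the uniform case}\label{general}
We first give upper bounds, which hold for all the models of Section \ref{prelim}.

\begin{theorem}\label{upper}
\begin{enumerate}
\item[(a)] For every $\nu$, $n(\eps)=O(L^2)$.
\item[(b)] If $\nu$ is carried by $[a,1)$ for some $a>0$, then $n(\eps)=O(L^{3/2})$.
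\item[(c)] If $\nu$ has finite support and rank $r$, then $n(\eps)=O(L^{\min(r,3)/2})$. If $\nu=0$, then $\Phi$ is rational.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{appA}.
\end{proof}

For the lower bounds we must keep the poles apart. We call the atoms $a_i=e^{-\ell_i}$, with $\ell_1<\cdots<\ell_r$, \emph{Diophantine} if for some $c,\chi>0$,
\begin{equation}
|k_1\ell_1+\cdots+k_r\ell_r|\ge c|k|^{-\chi},\qquad k\in\mathbb Z^r\setminus\{0\},\label{dio}
\end{equation}
where $|k|=\sum|k_i|$. This holds for almost all choices of the atoms, by the Borel--Cantelli lemma. By Baker's theorem \cite[Theorem 3.1]{Baker}, it holds whenever the $a_i$ are algebraic and multiplicatively independent.

\begin{theorem}\label{lower}
Let $N=1$, and let the service and interarrival times be exponential.
\begin{enumerate}
\item[(a)] If $\nu$ consists of two Diophantine atoms, then
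\[
n(\eps)=\frac{\arccos\sqrt{\ell_1/\ell_2}}{2\sqrt{\ell_1(\ell_2-\ell_1)}}\,L+O(\sqrt L).
\]
\item[(b)] If $\nu$ consists of three Diophantine atoms, then $n(\eps)\asymp L^{3/2}$.
\item[(c)] Fix the inputs, $p_1$, and a probability measure $\nu_0$ consisting of $r\ge4$ Diophantine atoms. Let $\nu=p_2\nu_0$. For almost every $p_2\in(0,1-p_1)$,
\[
cL^{3/2}(\log L)^{-3}\le n(\eps)\le CL^{3/2}.
\]
\item[(d)] If $\nu(dy)=p_2\,dy$ on $(0,1)$ with $p_2>0$, then $n(\eps)\asymp L^2$. This covers every $V$ that is uniform on an interval $[-b,1]$, $b\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{appC}.
\end{proof}

\begin{remark}
Multiplicative independence alone is not enough in (a). Fix all parameters except $(a_1,a_2)$, with $p_3>0$. The stationary law is continuous in $(a_1,a_2)$ in total variation, by Doeblin's condition and because $S_t-A_{t+1}$ has a density. For $j\ge3$, consider the pairs for which, for some $\eps<1/j$, a law of order at most $L^{1/2+1/j}$ lies at distance less than $\eps$. This set is open. By Theorem \ref{upper}(c) it contains the dense set of pairs with $\ell_1/\ell_2$ rational. By Baire's theorem,
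\[
\liminf_{\eps\to0}\frac{\log n(\eps)}{\log L}\le\frac12
\]
on a residual set of pairs, and this set includes independent ones.
\end{remark}

\section{Concluding remarks and suggestions for future research}\label{concl}
For inputs with rational LSTs and no atoms at zero, the stationary law of Model I either has finite order or needs order $\asymp\sqrt{\log(1/\eps)}$ for accuracy $\eps$. Richer multipliers can raise the exponent from $1/2$ to $1$, $3/2$ and $2$, and no multiplier bounded above by one raises it further.

We leave three questions open. a) Our lower bounds apply to phase-type laws, but our approximants are only shown to be matrix-exponential. We do not know whether phase-type laws achieve the same rates. b) Theorem \ref{lower}(c) has an exceptional null set and a logarithmic loss. Both enter the proof because the residues alternate in sign. c) It remains to decide whether $n(\eps)/\sqrt L$ converges in Model I without the hypothesis of Theorem \ref{main}(b).

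\appendix
\section{Proofs of Lemma \ref{expansion} and Theorem \ref{upper}}\label{appA}
If $\nu=0$, then $\Phi=U$ is rational. We assume $\nu\ne0$ from now on.

\medskip\noindent\textbf{Step 1: Cutting off the contour.}
Let $\nu$ be carried by $[a,1)$, with $a=e^{-\ell}$, and let $F(s)=O(|s|^{-d})$ with $d\ge2$. Fix $\rho>1+\theta$ so large that, in $|s|\ge\rho$, the functions $R$ and $U$ are analytic and $\|R\|\le\frac12$. Put
\[
\rho_k=\rho a^{-k},\qquad U_k=\sum_{j<k}T^jU.
\]
Then $U_k$ is analytic in $|s|\ge\rho_k$, and is bounded there uniformly in $k$. By \eqref{fix}, $\Phi=U_k+T^k\Phi$. The successive factors $R$ in $T^k\Phi(s)$ are evaluated at points of modulus at least $|s|,a|s|,\ldots,a^{k-1}|s|$. Hence, for $|s|\ge\rho_k$,
\begin{equation}
\|T^k\Phi(s)\|\le e^{-d\ell k^2/2+Ck}\,(\rho_k/|s|)^2\,\sup_g\|\Phi(gs)\|,\label{Tk}
\end{equation}
where $g$ runs over products of $k$ points of the support of $\nu$. For $s\in\Sigma$ the supremum is bounded, since $\Sigma$ is star-shaped.

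Let $\sigma\ge\rho_k$. Write $\Gamma_\sigma=\Gamma\cap\{|s|\le\sigma\}$, and let $\Lambda_\sigma$ be the arc of $|s|=\sigma$ outside $\Sigma$, oriented counterclockwise. By Cauchy's theorem, $e^{sx}U_k(s)$ has the same integral over $\Gamma\setminus\Gamma_\sigma$ as over $\Lambda_\sigma$. On all these curves $|e^{sx}|\le e^{-\theta x}$. Thus \eqref{inv} and \eqref{Tk} give
\begin{equation}
\Big\|f(x)-\frac1{2\pi i}\int_{\Gamma_\sigma}e^{sx}\Phi(s)\,ds-\frac1{2\pi i}\int_{\Lambda_\sigma}e^{sx}U_k(s)\,ds\Big\|\le e^{-d\ell k^2/2+Ck}e^{-\theta x}.\label{cut}
\end{equation}
For arbitrary $\nu$ we still have $T\Phi=O(|s|^{-2})$ in $\Sigma$. So \eqref{cut} holds for $k=1$ and all large $\sigma$, with right side $C\sigma^{-1}e^{-\theta x}$.

\medskip\noindent\textbf{Step 2: Proof of Lemma \ref{expansion}.}
Let $\nu$ have finite support. Choose $\eta>0$ such that $R,U,\Phi$ are analytic in $|s|\le2\eta$. The expression $U_j+T^j\Phi$ is a finite combination of products
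\[
R(g_0s)\cdots R(g_{i-1}s)U(g_is)\quad(i<j),\qquad R(g_0s)\cdots R(g_{j-1}s)\Phi(g_js),
\]
with nonnegative weights of total mass at most $j+1$. Here $g_0=1$, and each ratio $g_{i+1}/g_i$ is an atom. After $j=O(\log(2+|s|))$ steps, all the points $g_js$ lie in the disc of radius $\eta$. This gives the meromorphic continuation and the location of the poles.

In each product, a bounded number of the arguments lie in the annulus $\eta\le|s|\le\rho$, which contains all poles of $R$ and $U$. Hence the poles of $\Phi$ have bounded order.

A product $g$ of atoms with $2g\rho_k\ge\eta$ has $O(k)$ factors, so it takes $O(k^r)$ distinct values. This bounds the number of poles in $|s|\le2\rho_k$. It also lets us choose $\sigma_k\in[\rho_k,2\rho_k]$ with
\[
\big|\log(g\sigma_k/|\tau|)\big|\ge ck^{-r}
\]
for every product $g$ of atoms and every pole $\tau$ of $R$ or $U$.

Let $|s|=\sigma_k$, and expand $\Phi(gs)$ as above. Each product has $O(k)$ factors. Those with arguments in the annulus are $O(k^C)$, and the others are bounded. Hence $\sup_g\|\Phi(gs)\|\le e^{Ck}$. By \eqref{Tk}, we may replace $U_k$ by $\Phi$ in \eqref{cut} with $\sigma=\sigma_k$, at the cost of increasing $C$. The two integrals now form a closed contour around all poles in $|z|<\sigma_k$, and \eqref{res} follows. The sum is real because $\Phi(\bar s)=\overline{\Phi(s)}$.

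\medskip\noindent\textbf{Step 3: Proof of Theorem \ref{upper}.}
On $\Gamma_\sigma\cup\Lambda_\sigma$ we have $|\re s|\ge c(1+|s|)$. So this curve splits into $O(\log\sigma)$ arcs, each contained in a disc $|s-z|\le|\re z|/4$ whose centre $z$ lies on the arc. On such a disc,
\[
\Big|e^{sx}-e^{zx}\sum_{i<D}\frac{((s-z)x)^i}{i!}\Big|\le2^{-D}e^{-|\re z|x/2}\le2^{-D}e^{-\theta x/2}.
\]
Substitute these Taylor polynomials in \eqref{cut} and take real parts. We get an exponential polynomial of order $O(D\log\sigma)$, with additional error at most $C\sigma2^{-D}e^{-\theta x/2}$.

For (a), take $k=1$, $\sigma=C/\eps$ and $D=\lceil CL\rceil$. For (b), take $k=\lceil C\sqrt L\rceil$, $\sigma=\rho_k$ and the same $D$. In both cases Lemma \ref{positive} gives the claim. With $k=\lceil C\sqrt L\rceil$, \eqref{res} and Lemma \ref{positive} also give $n(\eps)=O(L^{r/2})$ for finite support. Together with (b), this proves (c). \qed

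\section{Proof of Theorem \ref{main}}\label{appB}
In part (a) we take $d=2$.

\medskip\noindent\textbf{Step 1: Truncation and separation.}
Choose an integer $k=\sqrt{2L/(d\ell)}+O(1)$ large enough for two purposes. First, \eqref{res} and Lemma \ref{positive} should give accuracy $\eps$. Second, $\Psi=\Psi_k$ should satisfy $\|\Phi-\Psi\|\le\eps$ on $\re s=1$. Then $n(\eps)$ is at most one more than the number of poles in $|z|<\sigma_k$, counted with order. In particular $n(\eps)=O(\sqrt L)$.

The poles lie on finitely many geometric progressions with ratio $1/a$. So distinct poles satisfy $|z-z'|\ge c\max\{|z|,|z'|\}$, and hence $|b_{z'}(z)|\ge c$. The function $\Psi$ has $O(\sqrt L)$ poles, all of modulus at most $e^{C\sqrt L}$. By \eqref{hz},
\begin{equation}
h_z\ge\|c(z)\|\,e^{-C\sqrt L}.\label{hlow}
\end{equation}
The same holds for a component of $\Psi$ and for the sum of its components.

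Iterating \eqref{fix} gives
\begin{equation}
\Phi(a^{-j}s)=M_j(s)\Phi(s)+\text{a rational vector},\qquad M_j(s)=p_2^jR(a^{-j}s)\cdots R(a^{-1}s).\label{iter}
\end{equation}
For large $\rho$, both $M_j$ and the rational vector are analytic in $|s|\ge\rho$, for all $j\ge0$.

\medskip\noindent\textbf{Step 2: Proof of (a).}
Let $\varphi=\mathbf e^T\Phi$, where $\mathbf e$ is a coordinate vector or the vector of ones, and suppose that $\varphi$ is not rational. It suffices to obtain the lower bound from Lemma \ref{test} applied to $\varphi$.

The $N+1$ rows $\mathbf e^TM_j(s)$, $0\le j\le N$, are linearly dependent over $\mathbb C(s)$. Insert such a relation in \eqref{iter}, solve for the first term that occurs, and rescale $s$. This gives rational functions $f_0,\ldots,f_N$ with
\begin{equation}
\varphi(s)=f_0(s)+\sum_{j=1}^Nf_j(s)\varphi(a^{-j}s).\label{scalar}
\end{equation}

By \eqref{psi}, $\varphi$ has infinitely many poles. Let $\bar m$ be the largest order that occurs infinitely often. Outside a large disc, all poles have order at most $\bar m$, and the $f_j$ are analytic and polynomially bounded. Let $\bar c(z)$ be the coefficient of $(s-z)^{-\bar m}$ in the Laurent series of $\varphi$ at $z$. For large $|z|$, \eqref{scalar} gives
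\[
|\bar c(z)|\le|z|^C\max_{1\le j\le N}|\bar c(a^{-j}z)|.
\]
Start from a large pole $z_1$ of order $\bar m$ and apply this repeatedly. We obtain distinct poles $z_1,z_2,\ldots$ of order $\bar m$, with $|z_i|\le e^{Ci}$ and $|\bar c(z_i)|\ge e^{-Ci^2}$.

Take $\mathcal Z=\{z_i:i\le\delta\sqrt L\}$. For small fixed $\delta$ these are poles of $\mathbf e^T\Psi$. By \eqref{hlow}, $h_z\ge1/H$ on $\mathcal Z$, where $H=e^{C\delta^2L+C\sqrt L}$. Writing $h_{z,q}$ as an integral over $\re s=1$, where $|\mathbf e^T\Psi|\le2$, shows that $|h_{z,q}|\le1$. So \eqref{crit} holds for small $\delta$ and large $L$. Lemma \ref{test}(iii) gives the lower bound $\lfloor\delta\sqrt L\rfloor$.

\medskip\noindent\textbf{Step 3: Proof of (b).}
The matrix $s^dR(s)$ has the same nonsingular limit as $s^dF(s)$. Take $\rho$ so large that $\|R(s)^{\pm1}\|\le C|s|^{\mp d}$ for $|s|\ge\rho$, and such that no pole of $\Phi$ has modulus $\rho$. On compact subsets of $|s|>\rho$,
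\begin{equation}
\|M_j(s)\|\le e^{-d\ell j^2/2+Cj},\qquad\|M_j(s)^{-1}\|\le e^{d\ell j^2/2+Cj}.\label{Mj}
\end{equation}
By \eqref{iter}, the pole orders of $\Phi$ at $\tau$ and $\tau a^{-j}$ agree whenever $|\tau|>\rho$. So $m$ is well defined, and $\Phi$ has $mk+O(1)$ poles in $|z|<\sigma_k$, counted with order. By Step 1, this gives the upper bound in \eqref{sharp}.

Now let $\tau$ be a pole in $\rho\le|s|<\rho/a$, and let $z=\tau a^{-j}$ with $|z|<\sigma_k$. The leading coefficients satisfy $c(z)=a^{-jm_\tau}M_j(\tau)c(\tau)$. By \eqref{hlow} and \eqref{Mj},
\[
h_z\ge e^{-d\ell j^2/2-C\sqrt L}.
\]
To bound $h_{z,q}$, substitute $s\mapsto a^{-j}s$, use \eqref{iter}, and integrate over a fixed small circle around $\tau$. The analytic term contributes nothing, and $|B_z|,|b_z|\le1$. Hence
\[
\|h_{z,q}\|\le e^{-d\ell j^2/2+C\sqrt L}.
\]
We may therefore take $H=e^{2C\sqrt L}$. Since $m_z\le m$, condition \eqref{crit} holds for the set of all these poles with $j\le\sqrt{2L/(d\ell)}-C'$, if $C'$ is large. Their total order is $m\sqrt{2L/(d\ell)}-O(1)$, and Lemma \ref{test}(iii) completes the proof. \qed

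\section{Proof of Theorem \ref{lower}}\label{appC}
Let $\mu$ and $\lambda$ be the service and arrival rates. Factor
\[
(\mu+s)(\lambda-s)-p_1\lambda\mu=(\gamma+s)(\zeta-s),
\]
where $\gamma,\zeta>0$ and $\gamma\zeta=(1-p_1)\lambda\mu$. Then
\[
R(s)=\frac{\lambda\mu}{(\gamma+s)(\zeta-s)}.
\]
By Lemma \ref{basic}(i), $U/R=\Phi^-+Y/F$ is analytic in $\re s<0$. We shall also use the elementary bound
\begin{equation}
\log\frac1{|b_{z'}(z)|}\le\log\coth\frac{|x-x'|}2+\frac2{|z'|},\qquad z=-\gamma e^x,\quad z'=-\gamma e^{x'}.\label{coth}
\end{equation}
The upper bounds in (b), (c) and (d) are contained in Theorem \ref{upper}.

\medskip\noindent\textbf{Step 1: The residues.}
Let $\nu=\sum_{i=1}^rq_i\delta_{a_i}$, with $r\ge2$ Diophantine atoms. For $k\in\mathbb N_0^r$ put $x_k=\sum k_i\ell_i$ and $z_k=-\gamma e^{x_k}$. These points are distinct. By \eqref{fix}, they are the only possible poles of $\Phi$, and the poles are simple. Write the principal part at $z_k$ as $c_k/(1-s/z_k)$. With $e_i$ the coordinate vectors,
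\[
c_k=R(z_k)\sum_{i:\,k_i\ge1}q_ic_{k-e_i},\qquad k\ne0.
\]
We have $c_0\ne0$, because $\Phi$ has a pole.

For $k\ne0$, the number $R(z_k)$ is negative and of order $e^{-2x_k}$. So $(-1)^{|k|}c_k/c_0$ is a sum of positive terms, one for each of the at most $r^{|k|}$ increasing lattice paths from $0$ to $k$. Taking the steps in increasing order of $\ell_i$ minimises every partial sum along the path. Therefore
\begin{equation}
(-1)^{|k|}c_k/c_0=e^{-Q(k)+O(|k|)},\qquad Q(k)=\sum_{i,j}\min\{\ell_i,\ell_j\}k_ik_j.\label{ck}
\end{equation}

\medskip\noindent\textbf{Step 2: Separation of the poles.}
We claim that
\begin{equation}
\prod_{k'\ne k}|b_{z_{k'}}(z_k)|\ge e^{-CX^{r-1}},\qquad X=2+|k|.\label{sep}
\end{equation}
Apply \eqref{coth}, noting that $\sum1/|z_{k'}|<\infty$. An interval $[y,y+1]$, $y\ge0$, contains $O((1+y)^{r-1})$ of the points $x_{k'}$. Since $\log\coth$ decays exponentially, the terms with $|x_{k'}-x_k|>1$ contribute $O(X^{r-1})$.

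For $0<y\le1$, let $\mathcal N(y)$ count the $k'\ne k$ with $|x_{k'}-x_k|\le y$. These lattice points lie in a slab of bounded thickness and diameter $O(X)$. By \eqref{dio}, any two of them are at distance at least $cy^{-1/\chi}$, and $\mathcal N(y)=0$ for $y<cX^{-\chi}$. Comparing volumes gives $\mathcal N(y)\le C(1+Xy^{1/\chi})^{r-1}$. The remaining terms therefore contribute at most
\[
C\mathcal N(1)+\int_{cX^{-\chi}}^1\mathcal N(y)\frac{dy}y\le C(X^{r-1}+\log X).
\]
This proves \eqref{sep}.

\medskip\noindent\textbf{Step 3: Proof of (a) and (b).}
Let $\Psi$ be the truncation in \eqref{psi} at a level $\lceil C\sqrt L\rceil$. We take $C$ so large that the error is at most $\eps^2$ and every $z_k$ with $Q(k)\le2L$ is included. All poles of $\Psi$ have $|k|=O(\sqrt L)$. By \eqref{hz}, \eqref{ck} and \eqref{sep},
\[
h_{z_k}\ge\exp\big(-Q(k)-C(2+|k|)^{r-1}\big).
\]
For $r=3$, Lemma \ref{test}(iii) applies to the poles with $|k|\le\delta\sqrt L$, for small fixed $\delta$. There are at least $cL^{3/2}$ of them, which proves (b).

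For $r=2$, the lemma applies to the poles with $Q(k)\le L-C\sqrt L$. In the other direction, \eqref{ck} allows us to delete from \eqref{res} all terms with $Q(k)>L+C\sqrt L$, and Lemma \ref{positive} still gives accuracy $\eps$. Both counts equal the area of $\{k\in\mathbb R_+^2:Q(k)\le L\}$, up to $O(\sqrt L)$.

The linear map $k\mapsto(\sqrt{\ell_1}(k_1+k_2),\sqrt{\ell_2-\ell_1}\,k_2)$ has determinant $\sqrt{\ell_1(\ell_2-\ell_1)}$. It carries this set onto a circular sector of radius $\sqrt L$ and angle $\arccos\sqrt{\ell_1/\ell_2}$. This proves (a).

\medskip\noindent\textbf{Step 4: Proof of (c).}
For $r\ge4$, the bound \eqref{sep} is too weak. We continue instead to a negative value of $p_2$, where all residues have one sign.

By Step 1, $c_k=c_0(-p_2)^{|k|}\omega_k$, where $\omega_k=e^{-Q(k)+O(|k|)}$ does not depend on $p_2$. Let $X=2^j$ with $j\ge1$. Let $\mathcal K$ be the set of $k$ with $|k|\le X$ and $k_4=\cdots=k_r=0$, so that $n:=|\mathcal K|\asymp X^3$. For $k,k'\in\mathcal K$ and $p\in\mathbb C$, put
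\[
u_k=\prod_{i\in\mathcal K\setminus\{k\}}b_{z_i},\qquad G_{kk'}(p)=\sum_{i\in\mathbb N_0^r}(-p)^{|i|}\frac{\omega_i|z_i|}{(2+|z_i|)^3}\,u_k(z_i)u_{k'}(z_i).
\]
By \eqref{psi} and the residue theorem, $\langle u_k,u_{k'}\rangle=c_0G_{kk'}(p_2)$.

The entries of $G$ are entire, and bounded uniformly in $j$ on the disc $|p+1|\le3$. The $u_k$ are real on the negative axis, so $G(-1)$ is a sum of positive semidefinite matrices. The terms with $i\in\mathcal K$ add up to a diagonal matrix. Its diagonal entries are at least $e^{-CX^2}$, by \eqref{sep} for the first three atoms. Hence, with $\Xi_j=CnX^2$ and $C$ large, the function
\[
\phi_j(p)=\Xi_j-\log|\det G(p)|
\]
is nonnegative on the disc, and is at most $2\Xi_j$ at its centre.

The Poisson--Jensen formula writes $\phi_j$ as a positive superposition of Poisson kernels and Green functions of the disc. The integral of each of these over $[0,1]$ is at most a constant times its value at the centre. This follows from Harnack's inequality if its singularity lies outside $|p+1|\le5/2$, and from the integrability of the logarithm otherwise. Thus $\int_0^1\phi_j(p)\,dp\le C\Xi_j$, and $\sum_jj^{-2}\phi_j(p)/\Xi_j$ is finite for almost every $p\in(0,1)$.

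For such a value of $p_2$, and all $j$,
\[
|\det(\langle u_k,u_{k'}\rangle)|\ge\exp(-CnX^2\log^2X).
\]
By Lemma \ref{test}(ii), $n(\eps)\le n/2$ would force $L\le CX^2\log^2X$. We can violate this with a power of two $X\asymp\sqrt L/\log L$. Then $n(\eps)>n/2\ge cL^{3/2}(\log L)^{-3}$.

\medskip\noindent\textbf{Step 5: Proof of (d).}
By \eqref{fix}, the function $J(s)=\int_0^s\Phi$ satisfies
\[
J'(s)=\frac{p_2R(s)}sJ(s)+U(s).
\]
The only singular point of this equation in $\re s<0$ is $-\gamma$. So $\Phi=J'$ continues to $\mathbb C\setminus(-\infty,-\gamma]$. Integrating the equation along large circular arcs from the imaginary axis gives $J=O(|s|)$. Hence $\Phi$ is bounded at infinity, up to the cut.

The residue of $p_2R(s)/s$ at $-\gamma$ is $-\kappa$, where
\[
\kappa=\frac{p_2}{1-p_1}\cdot\frac\zeta{\gamma+\zeta}\in(0,1),
\]
and $U$ has at most a simple pole there. Since $\kappa$ is not an integer, the equation has a power series solution at $-\gamma$. So, near that point, $J$ is an analytic function plus $(s+\gamma)^{-\kappa}$ times an analytic function. The second term is not zero. Otherwise $\Phi$ would be entire and bounded, which contradicts $f\not\equiv0$.

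The jump $\Delta$ of $J$ across the cut is therefore a nonzero solution of $\Delta'=p_2R\Delta/s$. On the cut, $R(s)/s$ is positive, and it is of order $|s|^{-3}$ at infinity. Thus $\Delta$ has constant argument and a nonzero limit at $-\infty$. The jump of $\Phi$ is $\Delta'$. It has constant argument too, and $|\Delta'(-y)|\ge cy^{-3}$ for $y\ge2\gamma$.

Now put
\[
z_i=-2\gamma e^{i/\sqrt n},\qquad u_i=b_{-\gamma}\prod_{j\ne i}b_{z_j},\qquad 1\le i\le n.
\]
By \eqref{coth} and the integrability of $\log\coth$ on $(0,\infty)$, we have $|u_i(z_i)|\ge e^{-C\sqrt n}$.

Suppose that $n(\eps)<n$. Take $u$ from Lemma \ref{test}(i), and let $w(s)=\overline{u(\bar s)}$, so that $|\langle u,w\rangle|\le n^2\eps$. The double zero of $uw$ at $-\gamma$ lets us collapse the contour onto the cut:
\[
|\langle u,w\rangle|=\frac1{2\pi}\int_\gamma^\infty\frac{|u(-y)|^2\,|\Delta'(-y)|}{(2+y)^3}\,dy.
\]
If $|\xi_i|=1$, then $|u(z_i)|=|u_i(z_i)|\ge e^{-C\sqrt n}$. By Cauchy's estimate, $|u'|\le n$ on the negative axis. So $|u(-y)|\ge\frac12e^{-C\sqrt n}$ on an interval of length $e^{-C\sqrt n}/(2n)$ that starts at $|z_i|\le2\gamma e^{\sqrt n}$. It follows that $e^{-C'\sqrt n}\le n^2\eps$. This is false for $n=\lfloor cL^2\rfloor$, with $c$ small and $L$ large. Hence $n(\eps)\ge\lfloor cL^2\rfloor$. \qed

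\end{document}
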